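\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[shortlabels]{enumitem}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\SAMP}{\mathsf{SAMP}}
\newcommand{\EVAL}{\mathsf{EVAL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

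\title{Estimating the distance to mixtures of product distributions\\ with dual access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual access model, an algorithm can sample from an unknown distribution $D$ and query its probability mass function. Canonne and Rubinfeld showed that constantly many calls then suffice to estimate the distance from $D$ to a \emph{given} distribution. We show that the same holds for the distance to the best \emph{latent class model}. For an arbitrary $D$ on a product of $d$ finite alphabets, the total variation distance to the nearest mixture of $k$ product distributions can be estimated to $\pm\eps$ with $\poly(k/\eps)$ samples and non-adaptive queries. The bound depends neither on $d$ nor on the alphabets, and the oracle may be unnormalized and slightly noisy. For $k=1$ this is a fully tolerant, dimension-free independence tester.

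A polynomial dependence on $k$ and $1/\eps$ is necessary. In contrast, estimating the distance to the product of the marginals and testing conditional independence both require a number of calls polynomial in the alphabet size. The second problem separates dual from cumulative dual access exponentially, with no promise on the input.
\end{abstract}

\section{Introduction}
\subsection{Background}
Two basic questions about multivariate data are whether the attributes are independent and, if not, whether a hidden variable with few values explains their dependence. With samples alone, even the first is infeasible in high dimension: testing independence takes a number of samples at least of the order of the square root of the domain size \cite{BFF,ADK,DK}, which is exponential in the number $d$ of attributes. With conditional samples from subcubes, $\Omega(\sqrt d)$ queries are still needed \cite{AFL}.

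Canonne and Rubinfeld \cite{CR} studied algorithms that can also look up the probability of any point, a type of access used earlier for entropy estimation \cite{BDKR,GMV}. They showed that $O(1/\eps^2)$ calls estimate the distance from $D$ to any distribution whose probabilities are also available. Later work in this model treats, among other things, entropy \cite{CKOS} and tolerant testing of monotonicity on the line \cite{Can}. Here we compare $D$ with an entire high-dimensional model, whose best member is unknown and has far too many parameters to be learned within our budget.

\subsection{The model and the problem}
\begin{definition}[\cite{CR}]
\emph{Dual access} to a distribution $D$ on a finite set consists of an oracle $\SAMP$, which returns independent samples from $D$, and an oracle $\EVAL$, which returns $D(x)$ on query $x$. On an ordered set, \emph{cumulative dual access} replaces $\EVAL$ by an oracle returning $\sum_{y\le x}D(y)$.
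\end{definition}

Let $\X=\X_1\times\dots\times\X_d$, with each $\X_i$ finite. We write $\M_k$ for the class of mixtures of at most $k$ product distributions on $\X$. These are the distributions whose coordinates are independent given a hidden $k$-valued variable, or equivalently the probability tensors of nonnegative rank at most $k$. Our goal is to estimate
\[
\tv(D,\M_k)=\min_{Q\in\M_k}\tfrac12\|D-Q\|_1 ,
\]
with no assumption on $D$ or on the components of $Q$.

\subsection{Motivation and discussion}
Dual access to a joint distribution is available for a database with an index of multiplicities, and for a generative model that reports likelihoods. In either case one would like to know how well a simple model can fit before paying to fit it.

The estimators of \cite{CR} average a bounded function of $x$ and $D(x)$ over samples $x$. To apply this to independence, one would compare $D$ with the product of its marginals. That product need not be the closest one. Worse, the distance to it \emph{cannot} be estimated with constantly many calls, even for $d=2$ (Theorem~\ref{thm:lb}). A marginal is a sum over a whole row of the table, and much of that sum can sit in a few cells that are never seen.

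Nor is there a known reference measure from which to draw queries. The distribution may live on an exponentially small part of $\X$, its probabilities may span arbitrarily many orders of magnitude, and most of its mass may be unrelated to the best mixture.

\subsection{Our results and techniques}
\begin{theorem}\label{thm:main}
There is an algorithm that, given $k\ge1$, $\eps\in(0,1)$ and dual access to any distribution $D$ on $\X$, makes $\poly(k/\eps)$ oracle calls and, with probability at least $2/3$, outputs $\tv(D,\M_k)$ to within $\pm\eps$. The polynomial does not depend on $d$ or on the alphabets. Moreover:
\begin{enumerate}[(a)]
\item The queries are chosen before any answer of $\EVAL$ is seen, and each is spliced from the coordinates of at most three samples.
\item It suffices that $\EVAL$ return a fixed function $E(x)\in(1\pm\delta)\,cD(x)$, where $c>0$ is unknown and $\delta=1/\poly(k/\eps)$.
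\item On the same event, the algorithm yields a sampler, using an expected $\poly(k/\eps)$ calls per sample, whose output is $\eps$-close to some $Q\in\M_k$ with $\tv(D,Q)\le\tv(D,\M_k)+\eps$.
\end{enumerate}
\end{theorem}

Thus $\M_k$ has an $(\eps_1,\eps_2)$-tolerant tester with $\poly(k/(\eps_2-\eps_1))$ calls for all $\eps_1<\eps_2$. We know of no earlier bound for this task that is independent of the domain, even for $k=1$ and $d=2$. The theorem concerns oracle calls only. The degree of the polynomial is large, and the final step is a search over exponentially many candidates, so we do not claim a polynomial running time.

Table~\ref{tab} also lists our lower bounds. They show that an undirected graphical model can be tested with constantly many calls exactly when its graph is a disjoint union of cliques (Corollary~\ref{cor:graph}). They also give a natural property for which cumulative queries help unconditionally. The existence of such a gain is left open in \cite{CR}, whose separation assumes that the input is close to monotone.

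\begin{table}[h]\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}\hline
Problem & Dual access & Other access\\\hline\hline
Distance to $\M_1$ & $\poly(1/\eps)$, $\Omega(1/\eps^2)$ & samples: $\Omega(\sqrt{|\X|})$ \cite{ADK}; subcubes: $\Omega(\sqrt d)$ \cite{AFL}\\\hline
Distance to $\M_k$ & $\poly(k/\eps)$, $\Omega(\sqrt k+1/\eps^2)$ & \\\hline
Distance to product of marginals & $\Omega(n^{1/4})$ & \\\hline
Testing conditional independence & $\Omega(\sqrt n)$ & cumulative dual: $O(\eps^{-2}\log n)$\\\hline
\end{tabular}
\caption{Bounds without a citation are proved here; $n$ is the alphabet size.}\label{tab}
\end{table}

\paragraph{Techniques.}
We first construct a family of candidate solutions. At an optimum of a regularized objective, each component has the same one-coordinate marginals as a certain reweighting of $D$. After the coordinates are grouped at random into $\poly(k/\eps)$ blocks, this remains approximately true of the block marginals. The resulting equations can be solved locally and stably from $\poly(k/\eps)$ real numbers of advice. Each choice of advice gives one rejection rule, or \emph{filter}, per component. With the right advice, splicing together blocks of independent filtered samples produces approximate samples from the optimal components.

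We then certify a candidate without trusting its advice. A swap statistic checks that the filtered distribution does not hide its mass in rare cells. If so, its marginals are approximated in a known space of small dimension, and their ratios can be learned by regression. These ratios let us check that each block is nearly a product, and measure the overlap of the candidate with $D$. One set of queries serves all the candidates, by a VC bound.

\paragraph{Related work and borrowed ideas.}
The closest results are quantum. The product test of Harrow and Montanaro \cite{HM}, sharpened in \cite{SW,BJW}, directly gives a \emph{non-tolerant} dual tester for $\M_1$, and we use it as a black box. Bao, Helsen and Nguyen \cite{BHN} estimate the fidelity of a quantum state with the nearest product state from $2^{\tilde O(\eps^{-5})}$ copies. They also group the sites at random. Their algorithm uses collective measurements, and it addresses neither total variation nor mixtures.

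Decoding from advice about a small sample follows \cite{GGR} and local list decoding \cite{STV}. Approximating a matrix from sampled columns follows \cite{FKV}. Learning density ratios by classification, and telescoping them, come from \cite{GH,RXG}. Learning mixtures of products \cite{FOS} and computing the distance between two explicit mixtures \cite{FFYZ,BCFM} are different problems, whose cost grows with $d$.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results we import. Section~\ref{sec:cand} constructs the candidates, Section~\ref{sec:cert} certifies them, and Section~\ref{sec:est} proves Theorem~\ref{thm:main}. The lower bounds are in Section~\ref{sec:lb}.

\section{Preliminaries}\label{sec:prelim}
Functions on finite sets are viewed as vectors, with Euclidean norm $\|\cdot\|$; products and square roots are pointwise. The \emph{overlap} of two nonnegative functions is $\ov(P,Q)=\sum_x\min(P(x),Q(x))$. It is monotone and $1$-Lipschitz in $\ell_1$ in each argument. Put
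\[
\opt=\max_{Q\in\M_k}\ov(D,Q)=1-\tv(D,\M_k).
\]
Allowing mixture weights with sum less than $1$ does not change this maximum. For distributions $P,Q$ we use the standard inequalities
\[
\|\sqrt P-\sqrt Q\|^2\le\|P-Q\|_1,\qquad \tv(P,Q)^2\le1-\ip{\sqrt P}{\sqrt Q}^2\le\|\sqrt P-\sqrt Q\|^2 ,
\]
and the subadditivity of $\|\sqrt P-\sqrt Q\|^2$ over independent factors. In any norm, normalizing a vector at most doubles its distance to a given unit vector.

For $A\subseteq[d]$ with complement $\bar A$, we write $x_A$ for the restriction of $x$ and $P_A$ for the marginal of $P$. Given a partition $B_1,\dots,B_r$ of $[d]$ into possibly empty \emph{blocks}, the subscripts $j$, $-j$, ${\le}j$ and ${<}j$ on points and distributions stand for $B_j$, $\bar B_j$, $B_1\cup\dots\cup B_j$ and $B_1\cup\dots\cup B_{j-1}$. A distribution $\nu$ is a \emph{block product} if $\nu=\bigotimes_j\nu_j$. The word \emph{product} alone always refers to individual coordinates.

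Let $P$ be a distribution on the coordinates in $B\subseteq[d]$. Let $P^+$ be the law of $(S,u,u')$, where $S$ is a uniform subset of $B$ and $u,u'\sim P$, all independent. Let $P^-$ be the law of this triple after $u_S$ and $u'_S$ are exchanged. The \emph{defect} of $P$ is $\dft(P)=1-\ip{\sqrt{P^+}}{\sqrt{P^-}}$.

\begin{fact}[Product test \cite{HM,SW}]\label{fact:pt}
If $F=\max_\mu\ip{\sqrt P}{\sqrt\mu}^2$ over product distributions $\mu$, then $(1-F)/3\le\dft(P)\le2(1-F)$.
\end{fact}
Indeed, $1-\dft(P)$ is the acceptance probability of the product test on the state $\sqrt P$, which lies in $[F^2,(2+F^2)/3]$. A closest product state to a nonnegative vector can be taken nonnegative.

\begin{fact}[\cite{GJ}]\label{fact:gj}
Let $\psi(\theta,x,y)$ be a Boolean combination of at most $m$ polynomial equations and inequalities of degree at most $m$ in $\theta,x,y\in\mathbb R^m$. The sets $\{x:\exists y\ \psi(\theta,x,y)\}$, indexed by $\theta$, have VC dimension $\poly(m)$.
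\end{fact}

\begin{fact}[Sauer; Vapnik and Chervonenkis; see \cite{DGL}]\label{fact:vc}
A class of VC dimension $V$ has at most $(n+1)^V$ traces on $n$ points. If a class of events has at most $H$ traces on any $n$ points, then their frequencies in $n$ independent samples are all within $\alpha$ of their probabilities, except with probability $8He^{-n\alpha^2/32}$.
\end{fact}

Set $\gamma=\eps/(50k)$. Until the end of Section~\ref{sec:est} we assume that $D$ has full support and that $\EVAL$ is exact.

\begin{definition}[Filters]
Fix the blocks and an integer $L$. A \emph{filter} is a function $t:\X\to\{0,\frac1L,\dots,1\}$. Its \emph{mass} is $m(t)=\E_Dt$. If $m(t)>0$, let
\[
P^t=Dt/m(t),\qquad \beta^t=\textstyle\bigotimes_jP^t_j .
\]
The filter is \emph{valid} if $m(t)\ge1/(2L)$ and $\tv(\beta^t,\M_1)\le4\gamma$. It is \emph{good} if
\begin{enumerate}[(G1)]
\item $m(t)\ge1/L$;
\item $\sum_xP^t(x)^2/\nu(x)\le L$ for some block product $\nu$ of full support; and
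\item $\sum_j\|\sqrt{P^t_j}-\sqrt{\mu_j}\|^2\le\gamma^2$ for some product distribution $\mu$.
\end{enumerate}
\end{definition}

\section{Constructing the candidates}\label{sec:cand}
Assign each coordinate independently and uniformly to one of $r$ blocks, and draw independent \emph{anchors} $z^1,\dots,z^s\sim D$. A \emph{candidate} consists of filters $t^1,\dots,t^\ell$, where $0\le\ell\le k$, and weights $\bar w_1,\dots,\bar w_\ell$ that are nonnegative multiples of $\gamma$ with sum at most $1$.

\begin{proposition}\label{prop:cand}
For suitable $r,s,L=\poly(k/\gamma)$, there is a family of candidates, defined from the blocks and anchors, with the following properties.
\begin{enumerate}[(i)]
\item The values of all its filters at $x$ can be computed from $D(x)$ and the $rs$ numbers $D(x_j,z^l_{-j})$.
\item The family has at most $(n+1)^{\poly(k/\gamma)}$ distinct restrictions to any $n\ge1$ points.
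\item With probability at least $0.9$, it contains a candidate whose filters are all good and which satisfies
\[
\ov\Big(D,\ \sum_a\bar w_a\,\beta^{t^a}\one[t^a>0]\Big)\ge\opt-9k\gamma .
\]
\end{enumerate}
\end{proposition}

\subsection{A regularized optimum}
Let $\varphi$ equal $1$ on $[0,1]$, equal $0$ on $[1+\gamma,\infty)$, and be linear in between. For $p>0$ put $\Phi(p,q)=\int_0^q\varphi(u/p)\,du$. This function is concave in $q$, and
\[
\min(p,q)\le\Phi(p,q)\le(1+\gamma)\min(p,q).
\]
Consider all $0\le\ell\le k$, weights $w_a\ge0$ with sum at most $1$, and product distributions $\mu^1,\dots,\mu^\ell$. Writing $Q=\sum_aw_a\mu^a$, fix a maximizer of
\[
J=\sum_x\Phi(D(x),Q(x))+2\gamma\sum_{a=1}^\ell\ip{\sqrt D}{\sqrt{\mu^a}}-3\gamma\ell .
\]
One exists by compactness, and it does not depend on the blocks or anchors. The second term will make the first-order conditions stable, and the third removes useless components. Define
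\begin{equation}\label{eq:xi}
\xi^a=w_a\sqrt{\mu^a}\,\varphi(Q/D)+\gamma\sqrt D,\qquad\lambda_a=\ip{\xi^a}{\sqrt{\mu^a}} .
\end{equation}
Wherever $\varphi(Q/D)>0$ we have $w_a\mu^a\le Q\le2D$. Hence
\begin{equation}\label{eq:xibound}
\gamma\sqrt D\le\xi^a\le2\sqrt D .
\end{equation}
For a block product $\nu$ and a function $\xi$ on $\X$, put
\[
(C^\nu_j\xi)(u)=\sum_z\xi(u,z)\sqrt{\nu_{-j}(z)},\qquad
\Lambda_\nu(\xi)^2=\sum_j\big\|C_j^\nu\xi-\ip{\xi}{\sqrt\nu}\sqrt{\nu_j}\big\|^2 ,
\]
where $u$ and $z$ are assignments to $B_j$ and $\bar B_j$. Let $g_{a,j}$ be the $j$th term of $\Lambda_{\mu^a}(\xi^a)^2$.

\begin{lemma}\label{lem:opt}
We have $\ov(D,Q)\ge\opt-4k\gamma$. For every $a$, we have $\lambda_a\ge\gamma^2$ and $\E\sum_jg_{a,j}\le4/r$, the expectation being over the blocks.
\end{lemma}
\begin{proof}
The first claim follows from $\opt-3k\gamma\le J\le\ov(D,Q)+\gamma$.

Deleting component $a$ gains $3\gamma$ in the last term of $J$. By concavity, it lowers $\Phi(D,Q)$ by at most $\Phi(D,w_a\mu^a)\le(1+\gamma)\sqrt{D\mu^a}$. The first two terms thus lose at most $3\ip{\sqrt D}{\sqrt{\mu^a}}$. By optimality $\ip{\sqrt D}{\sqrt{\mu^a}}\ge\gamma$, and so $\lambda_a\ge\gamma^2$.

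Each $\mu^a$ has full support. Otherwise, moving mass $h\to0$ to a missing symbol in one coordinate would gain $\Omega(\sqrt h)$ in the second term of $J$ and lose only $O(h)$. The gradient of $J$ with respect to the vector $\mu^a$ is $H=\xi^a/\sqrt{\mu^a}$. Stationarity with respect to the marginal of coordinate $i$ therefore says that $\E_{\mu^a}[H\mid x_{\{i\}}]$ is constant, and the constant is $\E_{\mu^a}H=\lambda_a$.

Let $H=\sum_{I\subseteq[d]}H^I$ be the orthogonal Efron--Stein decomposition in $L^2(\mu^a)$ \cite{ES}, so that $\E[H\mid x_B]=\sum_{I\subseteq B}H^I$. We have just shown that $H^I=0$ when $|I|=1$. Also $\E_{\mu^a}H^2=\|\xi^a\|^2\le4$. Since $C_j^{\mu^a}\xi^a=\sqrt{\mu^a_j}\,\E[H\mid x_j]$,
\[
g_{a,j}=\sum_{I\subseteq B_j,\ |I|\ge2}\E_{\mu^a}(H^I)^2 .
\]
A set of size at least two lies in $B_j$ with probability at most $r^{-2}$, so $\E g_{a,j}\le4/r^2$.
\end{proof}

\subsection{Local decoding from advice}
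\paragraph{Construction.}
An \emph{advice string} consists of $\ell\le k$, weights $w_a\ge0$ with sum at most $1$, and positive reals $\lambda_a,c_a,p_{j,l},\pi^a_{j,l}$, for $a\in[\ell]$, $j\in[r]$ and $l\in[s]$. Fix a block $j$ and an assignment $u$ to it. For $v\in(0,\infty)^\ell$ let
\[
Z_a=\frac1s\sum_l\frac{\sqrt{D(u,z^l_{-j})\,\pi^a_{j,l}}}{p_{j,l}},\qquad
G_a(v)=\frac1s\sum_l\frac{w_a\pi^a_{j,l}}{p_{j,l}}\,\varphi\bigg(\frac{\sum_bw_bv_b^2\pi^b_{j,l}}{D(u,z^l_{-j})}\bigg).
\]
Let $v^j(u)$ be the solution of the system
\begin{equation}\label{eq:system}
G_a(v)+\gamma Z_a/v_a=\lambda_a\qquad(a\in[\ell]).
\end{equation}
There is exactly one. In the variables $y_a=v_a^2$, the system is the stationarity condition of
\[
\frac1s\sum_l\frac1{p_{j,l}}\Phi\Big(D(u,z^l_{-j}),\sum_aw_ay_a\pi^a_{j,l}\Big)+\sum_a\big(2\gamma Z_a\sqrt{y_a}-\lambda_ay_a\big),
\]
which is strictly concave, tends to $-\infty$ at infinity, and has infinite inward slope at $y_a=0$. Imitating \eqref{eq:xi}, define
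\[
\nu^a(x)=c_a\prod_jv^j_a(x_j)^2,\qquad \tilde Q=\sum_aw_a\nu^a,\qquad
\tilde\xi^a=w_a\sqrt{\nu^a}\,\varphi(\tilde Q/D)+\gamma\sqrt D,\qquad R^a=\sqrt{\nu^a}\,\tilde\xi^a .
\]
Let $L=N^2$ for an integer $N$ chosen below. The candidate associated with the advice is
\[
t^a=\frac1L\min\big(L,\lfloor NR^a/D\rfloor\big),\qquad\bar w_a=\gamma\lfloor w_a/\gamma\rfloor .
\]

\paragraph{Locality and size.}
Part (i) of Proposition~\ref{prop:cand} is immediate. For (ii), fix $\ell$ and $a$. The condition $NR^a(x)\ge iD(x)$ is an existential formula of size $\poly(k,r,s)$ in the advice, the number $i$, and the $rs+1$ values in (i): quantify over the solutions of \eqref{eq:system} and over the intermediate quotients, square roots and values of $\varphi$. By Facts~\ref{fact:gj} and~\ref{fact:vc}, it has at most $(nL+1)^{\poly(k,r,s)}$ truth patterns on $n$ points $x$ and all $i\in[L]$. The pattern determines $t^a$ on those points. Multiplying over $a$ and counting the choices of $\ell$ and $\bar w$ gives (ii).

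\paragraph{Analysis.}
The \emph{honest} advice takes $\ell,w_a,\lambda_a$ from the regularized optimum and sets
\[
p_{j,l}=D_{-j}(z^l_{-j}),\qquad\pi^a_{j,l}=\mu^a_{-j}(z^l_{-j}).
\]
It chooses $c_a$ so that $\nu^a$ has total mass $1$. Then $\nu^a$ is a block product of full support.

\begin{lemma}\label{lem:decode}
Let $\eta\in(0,1)$, $r=\lceil Ck\gamma^{-9}/\eta\rceil$ and $s=kr^3$, for a large constant $C$. With probability at least $0.9$, the honest advice satisfies
\[
\sum_{a,j}g_{a,j}\le\eta\qquad\text{and}\qquad\sum_{a,j}\big\|\sqrt{\nu^a_j}-\sqrt{\mu^a_j}\big\|^2\le\eta .
\]
\end{lemma}
\begin{proof}
Fix $j$ and $u$. Write $v=v^j(u)$, $v^\circ_a=\sqrt{\mu^a_j(u)}$ and $\Delta_a=v_a-v^\circ_a$. Let
\[
e_a=v^\circ_aG_a(v^\circ)+\gamma Z_a-\lambda_av^\circ_a,\qquad W_{a,j}=\frac1s\sum_l\frac{\pi^a_{j,l}}{p_{j,l}},\qquad\kappa=\gamma^3/2 .
\]
So $e_a$ measures how far $v^\circ$ is from solving \eqref{eq:system}, and $0\le G_a\le W_{a,j}$. We first prove
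\begin{equation}\label{eq:stable}
\sum_a\Delta_a^2\le36\kappa^{-3}\sum_a(1+W_{a,j})e_a^2 .
\end{equation}
A term of $G_a(v)$ vanishes unless $w_av_a^2\pi^a_{j,l}\le2D(u,z^l_{-j})$, so $v_aG_a(v)\le\sqrt2Z_a$. By \eqref{eq:system}, $\lambda_av_a\le2Z_a$, and hence $\gamma Z_a/v_a\ge\kappa$. Put
\[
T_a=\big(G_a(v)-G_a(v^\circ)\big)\big(v_a^2-(v_a^\circ)^2\big).
\]
Then $\sum_aT_a$ is a positive combination of terms $(\varphi(q)-\varphi(q^\circ))(q-q^\circ)$, one for each anchor. As $\varphi$ is non-increasing, $\sum_aT_a\le0$. On the other hand, \eqref{eq:system} and the definition of $e_a$ give
\[
T_a=\Big(1+\frac{v_a}{v^\circ_a}\Big)\Big(\frac{\gamma Z_a}{v_a}\Delta_a^2-e_a\Delta_a\Big).
\]
There are three cases.
\begin{itemize}
\item If $|\Delta_a|\ge2|e_a|/\kappa$, then $T_a\ge\kappa\Delta_a^2/2$.
\item If $|\Delta_a|<2|e_a|/\kappa$ and $v_a\le2v_a^\circ$, then $T_a\ge-3|e_a\Delta_a|\ge-6e_a^2/\kappa$.
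\item If $|\Delta_a|<2|e_a|/\kappa$ and $v_a>2v_a^\circ$, then $v_a\le2\Delta_a$. The definition of $T_a$ gives $T_a\ge-W_{a,j}v_a^2\ge-16W_{a,j}e_a^2/\kappa^2$.
\end{itemize}
Since $\sum_aT_a\le0$, the indices in the first case contribute at most $32\kappa^{-3}\sum_a(1+W_{a,j})e_a^2$ to $\sum_a\Delta_a^2$. Each other index contributes at most $4e_a^2/\kappa^2$. This proves \eqref{eq:stable}.

Now regard $e_a$ as a function of $u$. By \eqref{eq:xi},
\[
e_a(u)=\frac1s\sum_l\frac{\xi^a(u,z^l_{-j})\sqrt{\mu^a_{-j}(z^l_{-j})}}{D_{-j}(z^l_{-j})}-\lambda_a\sqrt{\mu^a_j(u)} .
\]
Given the blocks, the average has expectation $(C_j^{\mu^a}\xi^a)(u)$. Let $f_{a,j}$ be its squared deviation from that expectation, summed over $u$. Then $\|e_a\|^2\le2(g_{a,j}+f_{a,j})$, and by \eqref{eq:xibound},
\[
\E f_{a,j}\le\frac1s\sum_{u,z}\frac{4D(u,z)\mu^a_{-j}(z)}{D_{-j}(z)}=\frac4s .
\]
Given the blocks, $g_{a,j}$ is fixed and $\E W_{a,j}=1$. So the three sums
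\[
\sum_{a,j}(1+W_{a,j})g_{a,j},\qquad\sum_{a,j}(1+W_{a,j}),\qquad\sum_{a,j}f_{a,j}
\]
have expectations at most $8k/r$, $2kr$ and $4kr/s$. With probability at least $0.9$, none exceeds $30$ times its bound. The product of the last two bounds $\sum(1+W_{a,j})f_{a,j}$. Summing \eqref{eq:stable} over $u$ and $j$ now gives $\sum_{a,j}\|v^j_a-\sqrt{\mu_j^a}\|^2=O(k\gamma^{-9}/r)$. Finally, $\sqrt{\nu^a_j}=v^j_a/\|v^j_a\|$, and this normalization costs a factor of at most $4$.
\end{proof}

\subsection{The honest filters are good}
Summing a separate error for each block would lose a factor of $r$. We cannot afford this, because $\eta$ decreases only like $1/r$. The next lemma avoids the loss.

\begin{lemma}\label{lem:rotate}
If $\nu,\mu$ are block products with $\sum_j\|\sqrt{\nu_j}-\sqrt{\mu_j}\|^2\le\eta$, then $\Lambda_\nu(\xi)\le\Lambda_\mu(\xi)+2\sqrt\eta\,\|\xi\|$ for all $\xi$. Moreover, $\Lambda_\nu$ is $1$-Lipschitz.
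\end{lemma}
\begin{proof}
Let $V_\nu$ be the space of vectors $\sum_jf_j\otimes\sqrt{\nu_{-j}}$ with $f_j\perp\sqrt{\nu_j}$. The summands are orthogonal, and $\Lambda_\nu(\xi)$ is the norm of the projection of $\xi$ on $V_\nu$. This gives the Lipschitz claim. For the rest, it suffices to show that every unit vector $f=\sum_jf_j\otimes\sqrt{\nu_{-j}}$ of $V_\nu$ is within $2\sqrt\eta$ of a unit vector of $V_\mu$.

Let $\theta_j$ be the angle between $\sqrt{\nu_j}$ and $\sqrt{\mu_j}$. Then $\prod_j\cos\theta_j\ge1-\eta/2$ and $\sum_j\sin^2\theta_j\le\eta$. Let $U_j$ be the rotation by $\theta_j$ that takes $\sqrt{\nu_j}$ to $\sqrt{\mu_j}$ and fixes the vectors orthogonal to both. The vector $f'=\sum_jU_jf_j\otimes\sqrt{\mu_{-j}}$ is a unit vector of $V_\mu$. We have $\ip{f_j}{U_jf_j}\ge\|f_j\|^2\cos\theta_j$, while $|\ip{f_j}{\sqrt{\mu_j}}|$ and $|\ip{U_jf_j}{\sqrt{\nu_j}}|$ are at most $\|f_j\|\sin\theta_j$. Separating diagonal and off-diagonal terms,
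\[
\ip f{f'}\ge\prod_j\cos\theta_j-\Big(\sum_j\|f_j\|\sin\theta_j\Big)^2\ge1-\tfrac32\eta .
\]
Thus $\|f-f'\|^2\le3\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cand}(iii)]
Take $\eta=c^4\gamma^{14}$ for a small constant $c>0$, take $r,s$ as in Lemma~\ref{lem:decode}, and let $N=\lceil r/(c\gamma^4)\rceil$. Use the honest advice and assume the conclusion of that lemma. Then $\|\sqrt{\nu^a}-\sqrt{\mu^a}\|^2\le\eta$ for all $a$, and $\|\tilde Q-Q\|_1\le2\sqrt\eta$. Fix $a$ and drop it from the notation. As in \eqref{eq:xibound}, $\gamma\sqrt D\le\tilde\xi\le2\sqrt D$.

\emph{Comparing $\tilde\xi$ with $\xi$.} Pointwise,
\[
|\tilde\xi-\xi|\le|\sqrt\nu-\sqrt\mu|+w\sqrt{\min(\nu,\mu)}\,\big|\varphi(\tilde Q/D)-\varphi(Q/D)\big| .
\]
Where the two values of $\varphi$ differ, one is positive, so $w^2\min(\nu,\mu)\le2D$. Their squared difference is at most $|\tilde Q-Q|/(\gamma D)$. Hence $\|\tilde\xi-\xi\|^2\le2\eta+8\sqrt\eta/\gamma$, that is, $\|\tilde\xi-\xi\|=O(c\gamma^3)$. With Lemmas~\ref{lem:opt} and~\ref{lem:rotate}, this gives
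\[
\Lambda_\nu(\tilde\xi)=O(c\gamma^3),\qquad\tilde\lambda:=\|R\|_1=\ip{\tilde\xi}{\sqrt\nu}\ge\gamma^2/2 .
\]

\emph{The marginals of $R$.} The distribution $P^*=R/\tilde\lambda$ has block marginals $P_j^*=\sqrt{\nu_j}\,C_j^\nu\tilde\xi/\tilde\lambda$. Therefore
\begin{equation}\label{eq:marg}
\sum_j\big\|\sqrt{P^*_j}-\sqrt{\nu_j}\big\|^2\le\sum_j\sum_u\frac{(P_j^*(u)-\nu_j(u))^2}{\nu_j(u)}=\frac{\Lambda_\nu(\tilde\xi)^2}{\tilde\lambda^2}=O(c^2\gamma^2).
\end{equation}

\emph{Rounding.} We have $0\le R-NDt\le D/N+R^2/(ND)$, and $R^2/D\le4\nu$. So $\|R-NDt\|_1\le5/N$. It follows that $Nm(t)\ge\gamma^2/4$, which gives (G1). Next, $P^t\le4R/\gamma^2$, so $\sum(P^t)^2/\nu\le16\gamma^{-4}\|\tilde\xi\|^2\le64\gamma^{-4}\le L$. This is (G2). Finally,
\[
\sum_j\big\|\sqrt{P^t_j}-\sqrt{P^*_j}\big\|^2\le r\|P^t-P^*\|_1\le\frac{20r}{N\gamma^2}\le20c\gamma^2 .
\]
Together with \eqref{eq:marg} and Lemma~\ref{lem:decode}, this gives (G3) for $\mu=\mu^a$ when $c$ is small.

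\emph{The overlap.} By (G3), $\|\beta^t-\mu\|_1\le2\gamma$. Where $t=0$ we have $\gamma\sqrt{\nu D}\le R<D/N$, so $\mu(t=0)\le(N\gamma)^{-2}+\sqrt\eta\le2\gamma$. Rounding the weights costs at most $k\gamma$. Hence $\sum_a\bar w_a\beta^{t^a}\one[t^a>0]$ is within $5k\gamma$ of $Q$ in $\ell_1$, and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\section{Certifying a filter}\label{sec:cert}
For dishonest advice, $\nu^a$ can have arbitrary total mass and $\beta^{t^a}$ can be far from every product. We therefore ignore the advice and treat a filter $t$ as a black box. In this section $m=m(t)$, $P=P^t$ and $\beta=\beta^t$. We can sample from $P$ by rejection, and we can evaluate $mP=Dt$.

\begin{proposition}\label{prop:cert}
There is a procedure that, given a filter $t$, uses $\poly(rL/\gamma)$ samples and either rejects or returns a function $b:\X\to[0,\infty)$. For every $t$, the following both hold with probability at least $1-\gamma$.
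\begin{enumerate}[(i)]
\item If it does not reject, then $t$ is valid and $\Pr_{x\sim D}[D(x)b(x)>\beta(x)]\le\gamma$.
\item If $t$ is good, then it does not reject, and $\Pr_{x\sim D}[t(x)>0\text{ and }D(x)b(x)<(1-\gamma)\beta(x)]\le\gamma$.
\end{enumerate}
To run the procedure and compute $b(x)$, it suffices to know $D$ and $t$ on a list of $\poly(rL/\gamma)$ points. The list depends only on $x$, the blocks, the samples and the coins.
\end{proposition}

\subsection{Ruling out hidden mass}
For $A\subseteq[d]$ and $x$ in the support of $P$, define the \emph{swap statistic}
\[
\sigma_A(x)=\E_{x'\sim P}\min\bigg(1,\frac{P(x_A,x'_{\bar A})\,P(x'_A,x_{\bar A})}{P(x)P(x')}\bigg).
\]
It is the mean of a bounded quantity that we can compute, so we can estimate it.

\begin{lemma}\label{lem:swap}
We have $\sigma_A(x)P(x)\le P_A(x_A)P_{\bar A}(x_{\bar A})$. If (G2) holds and $A$ is a union of blocks, then $P(\sigma_A<\vartheta)\le(2\vartheta L^4)^{1/9}$ for all $\vartheta>0$.
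\end{lemma}
\begin{proof}
For the first claim, bound the minimum by its second argument and sum over $x'$.

For the second, let $P'=P\one[\sigma_A<\vartheta]$ and $p=\|P'\|_1$. Let $f(x,x')=P'(x)P'(x')$, and let $f'$ be $f$ with $x_A$ and $x'_A$ exchanged. Then $\sum\min(f,f')\le\sum_xP'(x)\sigma_A(x)\le\vartheta p$, and $\sum\max(f,f')\le2p^2$. View $\sqrt{P'}$ as a matrix $\Gamma$ with rows $x_A$ and columns $x_{\bar A}$. Since $\sqrt\nu$ is a rank-one matrix of norm $1$,
\[
\ip{\sqrt{P'}}{\sqrt\nu}^4\le\|\Gamma\|_{\rm op}^4\le\tr\big((\Gamma\Gamma^{\top})^2\big)=\sum\sqrt{ff'}\le\sqrt{2\vartheta p^3},
\]
the last step by Cauchy--Schwarz. H\"older's inequality and (G2) give $p\le\ip{\sqrt{P'}}{\sqrt\nu}^{2/3}L^{1/3}$. So the left side is at least $p^6/L^2$, and $p^9\le2\vartheta L^4$.
\end{proof}

\begin{lemma}\label{lem:cone}
Suppose that $P(P>K\,P_A\otimes P_{\bar A})\le3\zeta$, and draw $x^1,\dots,x^n\sim P$ with $n\ge K/\zeta^2$. There is a nonnegative combination $\hat P_A$ of the functions $u\mapsto(Dt)(u,x^l_{\bar A})$ such that $\E\|\hat P_A-P_A\|_1\le7\zeta$.
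\end{lemma}
\begin{proof}
Take $\hat P_A(u)=\frac1n\sum_lP(u,x^l_{\bar A})/P_{\bar A}(x^l_{\bar A})$. Split $P$ in the numerator according to whether $P>KP_A\otimes P_{\bar A}$. Each part gives an unbiased estimate of its own marginal. The part above the threshold has mass at most $3\zeta$, so its expected $\ell_1$ error is at most $6\zeta$. For the other part, each term at $u$ lies in $[0,KP_A(u)]$ and has mean at most $P_A(u)$. Its expected error at $u$ is thus at most $P_A(u)\sqrt{K/n}\le\zeta P_A(u)$.
\end{proof}

\subsection{Learning ratios of marginals}
The coefficients in Lemma~\ref{lem:cone} are unknown to the algorithm. For learning ratios, it is enough that they exist.

\begin{lemma}\label{lem:ratio}
Let $P^+,P^-$ be distributions that we can sample from. Suppose each is within $\zeta$ in $\ell_1$ of the cone generated by $n$ nonnegative functions that we can evaluate. Put $\rho=P^-/(P^++P^-)$. From $\poly(n/\zeta)\log(2/\delta)$ samples we can find, with probability $1-\delta$, a $[0,1]$-valued function $\hat\rho$ such that
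\[
\sum(P^++P^-)\,|\hat\rho-\rho|\le4\sqrt\zeta .
\]
Its value at a point is computed from the values of the $n$ functions at that point.
\end{lemma}
\begin{proof}
Let $\mathcal H$ consist of the functions $f^-/(f^++f^-)$ with $f^\pm$ in the cone, where $0/0=0$. Let $h^*\in\mathcal H$ come from the assumed approximations $f^\pm$ of $P^\pm$. Then
\[
(P^++P^-)(\rho-h^*)=(1-h^*)(P^--f^-)-h^*(P^+-f^+).
\]
So under $(P^++P^-)/2$ we have $\E(h^*-\rho)^2\le\E|h^*-\rho|\le\zeta$.

Draw a fair bit $Y$, and draw $x$ from $P^+$ if $Y=0$ and from $P^-$ if $Y=1$. Then $\E(h(x)-Y)^2=\E(h-\rho)^2+\text{const}$. For $\tau\ge0$, the set $\{h>\tau\}=\{(1-\tau)f^--\tau f^+>0\}$ is a halfspace in the $n$ functions, so these sets have VC dimension at most $n$. Apply Fact~\ref{fact:vc} to these sets and their complements, intersected with $\{Y=0\}$ and $\{Y=1\}$, and integrate over $\tau$. This shows that all empirical squared losses are within $\zeta$ of their means. Any $\hat\rho\in\mathcal H$ whose empirical loss is within $\zeta$ of the infimum then has $\E(\hat\rho-\rho)^2\le4\zeta$. Cauchy--Schwarz gives the claim.
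\end{proof}

\subsection{The procedure}
Algorithm~\ref{alg:cert} uses the parameters
\[
\alpha=\frac{\gamma}{8rL},\qquad\tau=\frac{\gamma\alpha^3}{16rL},\qquad\omega=\frac{\gamma\tau}{2rL},\qquad\zeta=\frac{\gamma\omega^2}{10^4r},\qquad\vartheta=\frac{\zeta^9}{2L^4},\qquad K=\frac2\vartheta ,
\]
and the family $\mathcal A$ of the at most $2r$ sets $B_j$ and $B_1\cup\dots\cup B_j$.

\begin{algorithm}[h]
\begin{enumerate}
\item Compute an estimate $\hat m$ of $m$ to within $\gamma/(10L)$. Reject if $\hat m<0.9/L$. Put $m'=\hat m+\gamma/(10L)$.
\item For each $A\in\mathcal A$, draw samples $x\sim P$ and estimate each $\sigma_A(x)$ to within $\vartheta/4$. Reject if more than a $2\zeta$ fraction of the estimates are below $3\vartheta/4$.
\item Draw the $\lceil K/\zeta^2\rceil$ samples of Lemma~\ref{lem:cone}.
\item For each $j$, apply Lemma~\ref{lem:ratio} to the pair $((P_j)^+,(P_j)^-)$ from the definition of the defect. Use the results to estimate $\sum_j\dft(P_j)$ to within $\gamma^2$. Reject if the estimate exceeds $3\gamma^2$.
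\item For $j=2,\dots,r$, apply Lemma~\ref{lem:ratio} to $(P^+,P^-)=(P_{\le j},\,P_{<j}\otimes P_j)$, obtaining $\hat\rho_j$. Return
\[
b(x)=\frac{t(x)}{m'}\prod_{j=2}^r\frac{\max(\hat\rho_j(x_{\le j})-\tau,\,0)}{1-\hat\rho_j(x_{\le j})+\tau}.
\]
\end{enumerate}
\caption{\textsc{Certify}$(t)$}\label{alg:cert}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
\emph{Samples and queries.} Draw in advance a pool of samples from $D$, a uniform mark in $[0,1]$ for each, and the random sets $S$ needed in Step~4. The samples whose mark is below their value of $t$ serve as samples from $P$; reject if they run out. Every point at which $Dt$ is evaluated is spliced from at most three points among the pool and $x$, along a pattern determined by the blocks and at most one set $S$. The list of all such splices has polynomial size and does not depend on $t$.

Choose the sample sizes so that the Hoeffding estimates below, the uses of Lemma~\ref{lem:ratio}, and the supply of samples when $m\ge0.8/L$ all succeed, except with total probability $\gamma/2$. Polynomial sizes suffice. We assume these events from now on.

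\emph{Steps 1--3.} A good filter passes Step~1. Any filter that passes has $m\ge0.8/L$ and $m\le m'\le(1+\gamma/4)m$. In Step~2, the frequencies of $\{\sigma_A<\vartheta\}$ and $\{\sigma_A<\vartheta/2\}$ are within $\zeta$ of their probabilities. By Lemma~\ref{lem:swap}, a good filter has $P(\sigma_A<\vartheta)\le\zeta$, so it passes. Any filter that passes has $P(\sigma_A<\vartheta/2)\le3\zeta$, which by the same lemma implies the hypothesis of Lemma~\ref{lem:cone}.

By Markov's inequality, except with probability $\gamma/10$, we have $\|\hat P_A-P_A\|_1\le140r\zeta/\gamma\le\omega^2/48$ for all $A\in\mathcal A$. Each distribution in Steps~4 and~5 is one of these marginals or a tensor product of two, possibly with $S$ appended and the swap applied. It is therefore within $\omega^2/16$ of the cone generated by the functions of Lemma~\ref{lem:cone}, their pairwise tensor products, and the swapped versions of these. So each use of Lemma~\ref{lem:ratio} gives
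\begin{equation}\label{eq:omega}
\sum(P^++P^-)\,|\hat\rho-\rho|\le\omega .
\end{equation}

\emph{Step 4.} We have $\dft(P_j)=1-\sum(P^++P^-)\sqrt{\rho(1-\rho)}$. Replacing $\rho$ by $\hat\rho$ changes the square root by at most $\sqrt{|\hat\rho-\rho|}$, and hence the sum by at most $\sqrt{2\omega}\le\gamma^2/(2r)$. The new sum is the mean of a bounded function, which we estimate to within $\gamma^2/(2r)$ from fresh samples.

By (G3) and Fact~\ref{fact:pt}, a good filter has total defect at most $2\gamma^2$, so it passes. Any filter that passes has total defect at most $4\gamma^2$. Applying Fact~\ref{fact:pt} in each block then gives a product $\mu$ with $\ip{\sqrt\beta}{\sqrt\mu}^2\ge1-12\gamma^2$. Thus $\tv(\beta,\mu)\le4\gamma$, and $t$ is valid.

\emph{Step 5, upper bound.} Let $\rho_j$ be the function that $\hat\rho_j$ approximates. On the support of $P$, the ratios telescope:
\[
\prod_{j=2}^r\frac{\rho_j}{1-\rho_j}=\prod_{j=2}^r\frac{P_{<j}\,P_j}{P_{\le j}}=\frac\beta P .
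\]
By \eqref{eq:omega}, outside a set of $P$-probability $r\omega/\tau=\gamma/(2L)$ we have $|\hat\rho_j-\rho_j|\le\tau$ for all $j$. There, the $j$th factor of $b$ is at most $\rho_j/(1-\rho_j)$, so $Db\le(m/m')\beta\le\beta$. Where $t>0$ we have $D\le LP$, and elsewhere $b=0$. This proves (i).

\emph{Step 5, lower bound.} Let $t$ be good, with $\nu$ as in (G2). By Cauchy--Schwarz, $\sum P_{\le j}^2/\nu_{\le j}\le L$. For $x\sim P$, each of the inequalities
\[
P_{\le j}\le(L/\alpha)\,\nu_{\le j},\qquad P_{<j}\ge\alpha\nu_{<j},\qquad P_j\ge\alpha\nu_j,\qquad P_{\le j}\ge\alpha P_{<j}P_j
\]
fails with probability at most $\alpha$. When all four hold, $\rho_j/(1-\rho_j)\in[\alpha^3/L,1/\alpha]$, so $\rho_j$ and $1-\rho_j$ are at least $\alpha^3/(2L)$. If also $|\hat\rho_j-\rho_j|\le\tau$, the $j$th factor of $b$ is at least
\[
\frac{\rho_j-2\tau}{1-\rho_j+2\tau}\ge\Big(1-\frac{8\tau L}{\alpha^3}\Big)\frac{\rho_j}{1-\rho_j}=\Big(1-\frac\gamma{2r}\Big)\frac{\rho_j}{1-\rho_j}.
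\]
Hence $Db\ge(1-\gamma)\beta$ outside a set of $P$-probability $4r\alpha+\gamma/(2L)=\gamma/L$. Using $D\le LP$ on $\{t>0\}$ gives (ii).
\end{proof}

\section{Estimating the distance}\label{sec:est}
A \emph{trial} consists of the samples and coins for $k$ runs of \textsc{Certify}, together with $O(1/\gamma^2)$ further samples $x\sim D$. To \emph{score} a candidate on a trial, run \textsc{Certify} on each filter $t^a$. If some run rejects, the score is $0$. Otherwise the runs return functions $b^a$, and the score is the average of $\min(1,\sum_a\bar w_ab^a(x))$ over the further samples.

\begin{algorithm}[h]
\begin{enumerate}
\item Draw the blocks and anchors of Proposition~\ref{prop:cand}, and $M=\poly(k/\gamma)$ independent trials.
\item For every point $x$ on the lists of these trials, query $D(x)$ and all the $D(x_j,z^l_{-j})$.
\item For each candidate, take the median of its $M$ scores. Output $1$ minus the largest median.
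\end{enumerate}
\caption{\textsc{Estimate-Distance}}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} makes $\poly(k/\eps)$ calls, and their answers determine all the scores. Within a single block, a listed point takes its coordinates from at most two samples. So the queries involving an anchor also use at most three samples, and (a) holds.

\emph{One candidate.} Fix blocks and anchors for which Proposition~\ref{prop:cand}(iii) holds, and let $\theta^*$ be the candidate it provides. For a candidate $\theta$, put $\val(\theta)=\ov(D,\sum_a\bar w_a\beta^{t^a})$ if all its filters are valid, and $\val(\theta)=0$ otherwise. Replacing each $\beta^{t^a}$ by a nearby product shows that $\val(\theta)\le\opt+4\gamma$.

Fix $\theta$. With probability at least $0.9$ over one trial, all runs of \textsc{Certify} satisfy Proposition~\ref{prop:cert}, and the average defining the score, if it is taken, differs from its mean by less than $\gamma$. By part (i) of that proposition, the score is then at most $\val(\theta)+2k\gamma$. For $\theta=\theta^*$, part (ii) shows that the score exceeds $\opt-12k\gamma$.

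\emph{All candidates.} The scores of a candidate on $M$ trials depend only on its weights and on the values of its filters at $M\poly(k/\gamma)$ points. By Proposition~\ref{prop:cand}(ii), the events ``the score of $\theta$ exceeds $y$'', over all $\theta$ and all real $y$, have at most $(M+1)^{\poly(k/\gamma)}$ traces on $M$ trials. By Fact~\ref{fact:vc}, for $M=\poly(k/\gamma)$ their frequencies are all within $0.2$ of their probabilities, except with probability $0.05$. In that case every candidate $\theta$ has median at most $\val(\theta)+2k\gamma$, and $\theta^*$ has median above $\opt-12k\gamma$. So with probability at least $0.85$ overall, the error is at most $12k\gamma\le\eps/4$.

\emph{Support, normalization and noise.} The analysis is unchanged if $\EVAL$ returns $cD$. Indeed, multiplying the advice values $c_a$, $p_{j,l}$ and $\pi^a_{j,l}$ by $c$ yields the same filters, and \textsc{Certify} uses $Dt$ only through ratios and cones. Now let $D$ be arbitrary and let $E$ be as in (b). Draw one sample $x^0$ and put
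\[
E'=E+\delta E(x^0)/|\X|,\qquad D'=E'/\|E'\|_1 .
\]
Then $D'$ has full support. Also $\|E'/c-D\|_1\le3\delta$, so $\tv(D,D')\le3\delta$. Run the algorithm with the oracle $E'$ and with samples from $D$. For small enough $\delta=1/\poly(k/\eps)$, these samples can be coupled to equal samples from $D'$, except with probability $0.05$. The distances of $D$ and $D'$ to $\M_k$ differ by at most $3\delta$. This proves the main claim and (b).

\emph{The sampler.} We first argue for $D'$. If the largest median is at most $2k\gamma$, then $\opt\le14k\gamma$, and any point mass satisfies (c). Otherwise the winning candidate has $\val>0$, so its filters are valid, and $\val\ge\opt-14k\gamma$. Scale its weights up to sum to $1$. To sample, choose $a$ according to these weights, draw $r$ samples from $P^{t^a}$ by rejection, and take block $j$ from the $j$th. The output is within $4\gamma$ of some $Q\in\M_k$ with $\ov(D',Q)\ge\opt-18k\gamma$. Using $D$ in place of $D'$ in the rejection step changes the output by $O(\delta Lr)$ in total variation, which is at most $\eps/2$ for small enough $\delta$. This proves (c).
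\end{proof}

\section{Lower bounds and cumulative access}\label{sec:lb}
\subsection{Lower bounds for dual oracles}
A distribution of triples $(z,x,y)\in[n]^3$ is \emph{conditionally independent} if $x$ and $y$ are independent given $z$.

\begin{theorem}\label{thm:lb}
In the dual access model, even adaptive algorithms need:
\begin{enumerate}[(i)]
\item $\Omega(\sqrt n)$ calls to distinguish conditionally independent distributions on $[n]^3$ from those at distance at least $1/2$ from all of them;
\item $\Omega(\sqrt k+1/\eps^2)$ calls to estimate $\tv(D,\M_k)$ to $\pm\eps$, for $\eps\le1/20$, $d=2$ and large alphabets;
\item $\Omega(n^{1/4})$ calls to estimate to $\pm1/10$ the distance from a distribution on $[n]\times[2n]$ to the product of its marginals.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a set of cells \emph{scattered} if no two share a row or a column. If $I$ is scattered and $\mu$ is a product, then $\sum_I\sqrt\mu\le1$ by Cauchy--Schwarz. So for $Q=\sum_{a\le k}w_a\mu^a$ of total weight $W$, and any $M>0$,
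\begin{equation}\label{eq:scatter}
\sum_I\min(1/M,Q)\le\sum_a\sum_I\sqrt{w_a\mu^a/M}\le\sqrt{kW/M}.
\end{equation}

(i) For each $z$, choose independently a \emph{group} of four cells of $[n]^2$. In the yes case it is a random $2\times2$ rectangle, and in the no case it is a random scattered set. Let $D$ be uniform on the resulting $4n$ points. Yes-instances are conditionally independent. By \eqref{eq:scatter}, a conditionally independent distribution with slice weights $W_z$ overlaps a no-instance by at most $\sum_z\sqrt{W_z/(4n)}\le1/2$.

Consider an ideal oracle whose samples are uniform in $[n]^3$, and which answers $1/(4n)$ at previously sampled points and $0$ elsewhere. Run a $q$-call algorithm against it. Except with probability $q^2/n$, the samples have distinct values of $z$. In that case, complete each sampled cell to a random group, and choose the remaining groups at random. This gives the correct joint law of the instance and the samples. A query that is not a sample falls in the support with probability $O(1/n)$, and a query equals a later sample with probability at most $q/n^3$. So in both cases the real transcript is within $O(q^2/n)$ of the ideal one in total variation.

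(ii) Let $D$ be uniform on $k$ random groups in $[n]^2$ with disjoint rows and columns, and let $n\to\infty$. If the groups are rectangles, then $D\in\M_k$. If they are scattered, then $\tv(D,\M_k)\ge1/2$ by \eqref{eq:scatter}. The coupling above, with uniform ideal samples in $[n]^2$, fails only if two samples come from one group or on an event of probability $o(1)$. Hence $q=\Omega(\sqrt k)$.

Next, let $D$ be uniform on $M$ cells in distinct random columns. Each cell independently lies in row $1$ with probability $p$, and otherwise in a random row of its own. Let $n\to\infty$ and then $M\to\infty$. By \eqref{eq:scatter}, $\tv(D,\M_k)\to1-p$ in probability. Up to error $o(1)$, the same coupling simulates the transcript from $q$ tosses of a $p$-biased coin. Distinguishing $p=1/2$ from $p=1/2+3\eps$ takes $\Omega(1/\eps^2)$ tosses.

(iii) We may assume that $n$ is a square. Put mass $1/(2n^2)$ on each cell of $[n]\times[n]$, and mass $1/(2n)$ on the cell $(f(y),y)$ for each column $y>n$. If $f$ is a random bijection, both marginals are uniform and the distance is $1/2-o(1)$. If $f$ is a random $\sqrt n$-to-one map onto $\sqrt n$ random rows, then every other row has mass $1/(2n)$ and the distance is $3/4\pm o(1)$. Use the same coupling, with uniform ideal samples and the known answers on $[n]\times[n]$. Two given samples from the right half share a fibre of $f$ with probability $O(1/\sqrt n)$. An unsampled query in the right half has positive mass with probability $O(1/\sqrt n)$. So the coupling fails with probability $O(q^2/\sqrt n)$.
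\end{proof}

A distribution is \emph{Markov} with respect to a graph on $[d]$ if $x_A$ and $x_B$ are independent given $x_C$ for all disjoint $A,B,C$ such that $C$ separates $A$ from $B$.

\begin{corollary}\label{cor:graph}
If a graph is a disjoint union of cliques, the distance to being Markov with respect to it can be estimated with $\poly(1/\eps)$ dual calls. For every other graph, even testing this property at distance $1/2$ needs $\Omega(\sqrt n)$ calls on alphabets of size $n$.
\end{corollary}
\begin{proof}
In the first case, the property says that the cliques are mutually independent. Apply Theorem~\ref{thm:main} with $k=1$ and one coordinate per clique.

Any other graph has an induced path on three vertices. Place the instances of Theorem~\ref{thm:lb}(i) on it, with $z$ in the middle, and keep the other coordinates constant. Yes-instances are Markov. In any Markov distribution, the ends of the path are independent given all other coordinates. So by \eqref{eq:scatter} its overlap with a no-instance is again at most $1/2$.
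\end{proof}

\subsection{An exponential speedup with cumulative queries}
\begin{theorem}
Order $[n]^3$ lexicographically, with $z$ first. With cumulative dual access, conditional independence can be tested with one-sided error and $O(\eps^{-2}\log n)$ calls.
\end{theorem}
\begin{proof}
Draw $(z,x,y)\sim D$. The slice of $z$ is an interval, so inverting the cumulative function by binary search gives an independent sample $(z,x',y')$ from this slice with $O(\log n)$ queries. Check that
\[
D(z,x,y)\,D(z,x',y')=D(z,x,y')\,D(z,x',y).
\]
Conditionally independent distributions always pass. If the check fails with probability $p_z$ given $z$, then the conditional distribution on the slice has defect at most $p_z$. By Fact~\ref{fact:pt}, it is within $\sqrt{3p_z}$ of a product. By concavity, $D$ is within $\sqrt{3\,\E p_z}$ of conditional independence. So $O(1/\eps^2)$ repetitions reject an $\eps$-far distribution with probability at least $2/3$.
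\end{proof}

\end{document}
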